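# A LEAST-SQUARES PROOF OF MOTZKIN'S THEOREMS ON EQUIDISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $Z$ be a set of places in an $m$ by $n$ matrix. An *equidistribution* is a nonnegative $m$ by $n$ matrix whose row sums have one positive value and whose column sums have one positive value. The question is *whether some equidistribution vanishes on $Z$, and whether one vanishes on $Z$ and nowhere else.* Motzkin answered both parts [1, Sec. 5, Theorems 1 and 2]. For arbitrary row and column sums see Gale [2] and Brualdi [3].

We prove both theorems by one short argument. Fit the required sums by least squares. A row whose sum is too small can then meet a column whose sum is too small only in $Z$, since otherwise their common element could be raised. Thus a failed fit displays its own obstruction. The only result assumed is that a continuous function on a nonempty compact set has a minimum.

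The remaining sections are:

Normalization
The zeros of an equidistribution
Comparison of methods
Related problems

The theorems are Motzkin's, except that his corollary needs a correction, given in Sec. 3. The devices also have precedents: least squares for theorems of the alternative [4], lower bounds on the unknowns [5], and the choice of a best-balanced approximate solution [6, 7]. What is offered as new is the proof that results from combining them, which I have not seen elsewhere.

**2. Normalization.** A positive factor does not affect zeros, so we require row sums $n$ and column sums $m$. The *errors* of an arbitrary matrix $x=(x_{ij})$ are

$$u_i=\sum_j x_{ij}-n,\qquad v_j=\sum_i x_{ij}-m.$$

They always satisfy $\sum u_i=\sum v_j$.

A set $I$ of rows and a set $J$ of columns form a *grid* $G=I\times J$. Its *complement* is $G'=I'\times J'$, where $I'$ and $J'$ consist of the other rows and columns. Its *excess* is the integer

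$$e(G)=n|I|-m|J'|=mn\left(\frac{|I|}{m}+\frac{|J|}{n}-1\right).$$

As in [1], $G$ is *half-size* if $e(G)=0$ and *over-half-size* if $e(G)>0$. We allow $I$ or $J$ to be empty. This adds no condition to the theorems, since such a grid has $e(G)\le0$, with equality only if $G'$ is empty too.

Write $x(G)$ for the sum of the elements of $x$ in $G$. When the rows in $I$ are subtracted from the columns in $J'$, the elements in $I\times J'$ cancel. Hence

$$\sum_{j\in J'}v_j+\sum_{i\in I}(-u_i)=e(G)+x(G')-x(G).\tag{1}$$

**3. The zeros of an equidistribution.** If an equidistribution $x$ vanishes on $G$, then (1) reads $e(G)=-x(G')$. So $G$ is not over-half-size, and if it is half-size, $x$ vanishes on $G'$. This proves the necessity of the conditions in both theorems.

THEOREM 1. *An equidistribution vanishing on $Z$ exists if and only if no over-half-size grid lies in $Z$.*

THEOREM 2. *An equidistribution vanishing on $Z$ and nowhere else exists if and only if no over-half-size grid lies in $Z$ and the complement of each half-size grid in $Z$ also lies in $Z$.*

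COROLLARY. *Let $m$ divide $n$. Then the first condition of Theorem 2 may be replaced by the condition that no full column lies in $Z$. If $m=n$, it may be replaced by $|Z|<mn$.*

For the corollary, both new conditions are plainly necessary. Conversely, let $Z$ satisfy the condition on complements, put $l=n/m$, and suppose that $I\times J\subseteq Z$ is over-half-size, that is, $|J|>l|I'|$. Take $j\in J$ and a set $K$ of $l|I'|$ other columns of $J$. Then $I\times K$ is half-size and its complement includes $I'\times\{j\}$, so the full column $j$ lies in $Z$. If $m=n$, this column with any one place $(i,j)$ removed is half-size. Its complement is the rest of row $i$, so $Z$ contains every place.

In [1] the condition $|Z|<mn$ is stated for all $m$ dividing $n$. For $m<n$ it does not suffice: a single column contains no nonempty half-size grid, yet no equidistribution vanishes on it.

*Proof of sufficiency in Theorems 1 and 2.* Put $\varepsilon=0$ for Theorem 1 and $\varepsilon=1/(mn)$ for Theorem 2. Let $k(G)$ count the places of $G'$ outside $Z$. The hypotheses give

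$$e(G)+\varepsilon k(G)\le0\qquad\text{for every grid }G\subseteq Z.\tag{2}$$

For Theorem 1 this is the hypothesis itself. For Theorem 2, either $e(G)=k(G)=0$, or $e(G)\le-1$ while $k(G)\le mn$.

Among the matrices that are $0$ on $Z$ and $\ge\varepsilon$ elsewhere, choose $x$ to minimize

$$f=\sum_i u_i^2+\sum_j v_j^2 .$$

The minimum exists because these matrices form a nonempty closed set on which $0\le x_{ij}\le n+\sqrt f$. Adding $t$ to the single element $x_{ij}$ changes $f$ by $2t(u_i+v_j+t)$. Now let

$$I=\{i:u_i<0\},\qquad J=\{j:v_j\le0\},\qquad G=I\times J.$$

On $G$ we have $u_i+v_j<0$, so a slight increase of any element there would lower $f$. Hence $G\subseteq Z$. On $G'$ we have $u_i+v_j>0$, so a slight decrease would lower $f$. Hence every element of $G'$ outside $Z$ equals $\varepsilon$. By (1) and (2),

$$\sum_{j\in J'}v_j+\sum_{i\in I}(-u_i)=e(G)+\varepsilon k(G)\le0 .$$

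Every term on the left is positive, so there are no terms. Thus all $u_i\ge0$ and all $v_j\le0$. Since $\sum u_i=\sum v_j$, all the errors vanish, and $x$ is the equidistribution required. Q.E.D.

(*a*) Two examples with $m=2$ show how the obstruction appears when the hypotheses fail. For $n=3$, $Z=\{(1,1),(1,2)\}$ and $\varepsilon=0$, the best fit is

$$x=\begin{pmatrix}0&0&5/2\\5/3&5/3&0\end{pmatrix},\qquad u=\left(-\tfrac12,\tfrac13\right),\qquad v=\left(-\tfrac13,-\tfrac13,\tfrac12\right).$$

The negative errors mark the over-half-size grid $\{1\}\times\{1,2\}$. For $n=2$, $Z=\{(1,1)\}$ and $\varepsilon=\frac14$, the best fit is

$$x=\begin{pmatrix}0&15/8\\15/8&1/4\end{pmatrix},\qquad u=v=\left(-\tfrac18,\tfrac18\right).$$

Here they mark the half-size grid $\{1\}\times\{1\}$, whose complement is missing from $Z$.

**4. Comparison of methods.** Some derivations are short because they start from a theorem that contains the difficulty. In comparing methods we therefore count the proof of that theorem as well.

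(*a*) *Duality.* Motzkin [1] applies the transposition theorem, sorts the multipliers and brings them to staircase form, and applies the transposition theorem again. For Theorem 2 he reworks the argument with strict inequalities and splits the matrix along half-size grids. In Sec. 3 the errors take the place of the multipliers. Only their signs are needed to find the grid, and the matrix is never split.

(*b*) *Matchings and induction.* One may replace each element by an $n$ by $m$ block and apply the Frobenius–König theorem to the resulting square matrix. Cariello [8] obtains both grid conditions in this way. A complete proof by this route consists of that theorem, proved for instance by the two-case induction of Halmos and Vaughan [9], the passage to the large matrix and back, and, for Theorem 2, an application to minors followed by an averaging of permutation matrices. Koperberg [10] proves Theorem 1 for general sums from first principles by two inductions, one to find a suitable forest and one to assign its weights. Section 3 uses no induction and no auxiliary matrix or graph.

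(*c*) *Flows.* Theorem 1 follows from the feasibility theorem for flows [2]. Theorem 2 follows from the version with lower bounds [5] by the standard device of a small positive bound, which is our $\varepsilon$. The proof closest in outline to ours is that of Hoffman's theorem in [6]. It minimizes the sum of the *absolute* errors, forms a residual graph, shows that a path from a surplus to a deficit would allow an improvement, and takes the set of reachable vertices as the obstruction. Paths are needed there because passing part of an error to a neighbor without error leaves the objective unchanged. With *squares* the same step is a strict improvement. The residual graph, the paths and the reachable set all drop out, and a change of one element suffices.

(*d*) *Equilibria.* Gonczarowski and Tennenholtz [7] obtain the square case of Theorem 1 from an equilibrium in which every row has the correct sum and uses only its least loaded permitted columns. They construct it by a hydraulic process. Such equilibria can also be found by minimizing a potential [11], which here is the sum of the squared column sums. This is the nearest earlier use of load balancing that I know. Section 3 frees the row sums too, so that each element varies independently. One choice of signs then controls both the grid and its complement, and Theorem 2 comes from the same lines as Theorem 1.

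Unlike (*b*), our proof uses compactness, and it does not produce a matrix of integers. Neither theorem asserts integrality.

**5. Related problems.** The argument answers two further questions, of which the first is classical and the second also follows from [5].

(*a*) *The transportation problem.* Prescribe positive real row sums $\rho_i$ and column sums $\sigma_j$ with $\sum\rho_i=\sum\sigma_j$. Measure the errors from these values and put

$$e(G)=\sum_{i\in I}\rho_i-\sum_{j\in J'}\sigma_j .$$

Then, *for any $\varepsilon\ge0$, a matrix with these sums that is $0$ on $Z$ and $\ge\varepsilon$ elsewhere exists if and only if* (2) *holds*, grids with empty $I$ or $J$ included. Indeed, (1) remains true and gives the necessity. The minimization in Sec. 3 gives the sufficiency, the only change being the bound $x_{ij}\le\rho_i+\sqrt f$.

For $\varepsilon=0$ this is the bipartite supply-demand theorem [2]. Since there are finitely many grids, (2) holds for some $\varepsilon>0$ exactly when each grid in $Z$ has $e(G)<0$ or $e(G)=k(G)=0$. This is the criterion of [3] for a prescribed pattern.

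(*b*) *The least nonzero element.* Let $Z$ satisfy the conditions of Theorem 2. Among the equidistributions with row sums $n$ and zero set $Z$, the greatest possible value of the least nonzero element is, by (*a*),

$$\min\left\{\frac{-e(G)}{k(G)}:\ G\subseteq Z,\ k(G)>0\right\}\ \ge\ \frac1{mn}.$$
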